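# Matrix Power Normalization from Few Rounds of Linear Sketching Needs Quadratic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact bilinear pooling replaces a $d\times d$ bilinear matrix by a few linear measurements. Methods that also apply the matrix square root normalize first and compress afterwards. We prove that, for worst-case inputs and large $d$, this order cannot be reversed. We consider arbitrary random feature maps computed from a fixed number $r$ of adaptive rounds of linear measurements, with estimator variance at most $e^{\sqrt d}$. For the kernel $\langle A^{1/2},B^{1/2}\rangle$ on positive semidefinite matrices of trace at most one, a constant feature has bias $1/2$. We show that every fixed bias below $1/2$ requires $\Omega(d^2)$ measurements. The analogous statement holds for every power in $(0,1)$.

We then classify all continuous normalizations on a fixed spectral interval, at sufficiently small constant bias. Affine functions need at most one measurement, polynomials of degree $2$ to $2r$ need $\Theta(d)$, and all other functions need $\Theta(d^2)$. In the last case, with one round, the required fraction of the $d(d+1)/2$ possible measurements tends to one as the bias tends to zero.

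## Introduction

Bilinear pooling describes an image with local features $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ by the matrix $A=XX^\top$. To avoid its quadratic size, compact bilinear pooling (Gao et al. 2016) uses a short random feature $\Phi(A)$ with

$$\mathbb E\langle\Phi(A),\Phi(B)\rangle=\langle A,B\rangle .$$

Random Maclaurin (RM) (Kar and Karnick 2012), Tensor Sketch (Pham and Pagh 2013) and Shifted Random Maclaurin (SRM) (Yu, Li, and Li 2021) all have this property. Each of their coordinates is a linear measurement of $A$, so it can be accumulated without forming $A$.

Recognition improves when $A$ is replaced by $A^{1/2}$ (Lin and Maji 2017). The goal then becomes

$$\mathbb E\langle\Phi(A),\Phi(B)\rangle\approx\langle A^{1/2},B^{1/2}\rangle. \tag{1}$$

Yu, Li, and Li (2021) observe that the output of RM or SRM is no longer a matrix that one can normalize. Their SRM+ therefore forms all of $A$, takes its square root, and only then compresses. This leaves room for an improvement. A different sketch, followed by a nonlinear or learned decoder, might achieve Eq. (1) from $o(d^2)$ pooled numbers, perhaps with a few more passes over the local features.

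We rule this out. All our bounds concern worst-case inputs and large $d$, and the lower bounds assume variance at most $e^{\sqrt d}$. We prove the following.

- **Power normalization.** With any fixed number of rounds and $o(d^2)$ linear measurements, no feature map for $A^\alpha$, $0<\alpha<1$, has asymptotically smaller bias than a constant feature (Theorem 1). This fails once the number of rounds grows with $d$ (Theorem 4).
- **A classification.** On a fixed spectral interval and at small constant bias, a continuous normalization can be obtained from $r$ rounds of $o(d^2)$ measurements if and only if it is a polynomial of degree at most $2r$ (Theorem 2).
- **The sharp constant for one round.** In the same setting, every normalization other than a polynomial of degree at most two needs a fraction $1-O(\varepsilon\log^3(1/\varepsilon))$ of all measurements at bias $\varepsilon$ (Theorem 3). Thus, as the bias tends to zero, forming the whole matrix as SRM+ does is optimal even in the leading constant.

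| Normalization | Rounds | Bias | Measurements |
|---|---|---|---|
| affine | $1$ | $0$ | at most $1$ |
| degree $2,\dots,2r$ | fixed $r$ | small constant | $\Theta(d)$ |
| any other continuous function | fixed $r$ | small constant | $\Theta(d^2)$ |
| continuous, not of degree $\le2$ | $1$ | $o(1)$ | $(1-o(1))\,d(d+1)/2$ |
| $A^\alpha$, $0<\alpha<1$ | fixed $r$ | any constant below $1/2$ | $\Theta(d^2)$ |
| $A^\alpha$, $0<\alpha<1$ | $r\to\infty$ | any positive constant | $o(d^2)$ |

Table 1: Summary of results. The first four rows concern a fixed spectral interval. The last two concern all $A\succeq0$ with $\|A^\alpha\|_F\le1$.

## Related Work

Two lines of research meet in this problem. The first combines compact pooling with normalization. MoNet (Gou et al. 2018) normalizes the local features by an SVD before sketching them. Mukuta, Machida, and Harada (2019) construct unbiased features for polynomials of $A$ using $X^\top X$, and our upper bound for polynomials is their RM feature evaluated in a different order. The closest impossibility statement is due to Lin, Maji, and Koniusz (2018, Proposition 6), who show that $A^\alpha$ need not lie in the span of the matrices $x_ix_i^\top$. This excludes exact reweighting of the local features. It does not address approximation, nonlinear decoding or the size of the sketch. We know of no earlier measurement lower bound for Eq. (1).

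The second line studies linear sketches of matrices, beginning for matrix norms with Li, Nguyễn, and Woodruff (2014). Yang (2026) shows that estimating a finite non-even Schatten norm in one round needs $d^2/\mathrm{polylog}(d)$ measurements, and also that $o(d^2)$ suffice. In particular, the scalar $\operatorname{tr}A^{1/2}$ has a subquadratic sketch, whereas we show that features for $A^{1/2}$ do not. Like Yang, we use Gaussian smoothing, integration by parts, and the principle that $k$ measurements see about a fraction $k/d^2$ of a sufficiently random direction.

For adaptive measurements, Kacham and Woodruff (2023) prove round lower bounds for low-rank recovery with $d^{2-\Omega(1)}$ measurements per round. Chewi et al. (2023) reduce matrix-vector algorithms to block Krylov methods. Our treatment of adaptivity borrows the round-by-round plan of pointer-chasing arguments (Nisan and Wigderson 1993).

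## Random Maclaurin and Linear Measurements

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, of dimension $\bar d=d(d+1)/2$. We write $\|\cdot\|$ for Frobenius and Hilbert norms, $\tau=\operatorname{tr}/d$, and $|B|=\|B\|/\sqrt d$. Throughout, $\Gamma$ is a standard Gaussian vector in $\mathbb S$, and $G=\sqrt{2/d}\,\Gamma$. Constants never depend on $d$.

An **$(r,k)$-map** draws a random seed, shared by all inputs. In each of $r$ rounds it chooses at most $k$ matrices $M\in\mathbb S$ and receives the answers $\langle M,A\rangle$. It then outputs $\Phi(A)\in\ell_2$. Its choices and its output are arbitrary Borel functions of the seed and the earlier answers. The map **$\varepsilon$-approximates** a kernel $\kappa$ on $\mathcal D$ if, for all $A,B\in\mathcal D$,

$$\big|\mathbb E\langle\Phi(A),\Phi(B)\rangle-\kappa(A,B)\big|\le\varepsilon,\qquad \operatorname{Var}\langle\Phi(A),\Phi(B)\rangle\le e^{\sqrt d}.$$

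For example, SRM with $D$ projections and $K$ shifts, followed by any decoder, is a $(1,DK)$-map. A decoder given $WA$, with $W\in\mathbb R^{D\times d}$, is a $(1,Dd)$-map. Reducing to $d'$ channels by a linear layer and then normalizing is a $(1,d'(d'+1)/2)$-map.

We use two reductions in the lower bounds.

**Bounded outputs.** Our kernels are bounded, so $\mathbb E\|\Phi(A)\|^4\le2e^{\sqrt d}$ on $\mathcal D$ for large $d$. Replacing outputs of norm above $e^{\sqrt d}$ by zero therefore changes the bias by $o(1)$. After this replacement, input events of probability $e^{-\Omega(d)}$ contribute $o(1)$ to all the feature expectations below.

**Orthogonal measurements.** We may assume $rk\le\bar d$. By Gram–Schmidt and padding, round $t$ reveals $\Pi_tA$, where the $\Pi_t$ project onto mutually orthogonal $k$-dimensional subspaces $V_t$. Put $V=V_1\oplus\dots\oplus V_r$. Fix the seed, and suppose that the input is a fixed matrix plus a multiple of $\Gamma$. By induction on $t$, given the first $t$ rounds, the component of $\Gamma$ orthogonal to $V_1\oplus\dots\oplus V_t$ is standard Gaussian on that complement. We call this property *freshness*.

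We also use the following tail bounds (Davidson and Szarek 2001). With probability $1-e^{-\Omega(d)}$ we have $\|G\|_{\rm op}\le3$. A $d\times s$ matrix with independent $N(0,1/d)$ entries, $s\le d$, has all its singular values in $1\pm(\sqrt{s/d}+u)$ with probability at least $1-2e^{-du^2/2}$.

## Lower Bound for Power Normalization

Let $\kappa_\alpha(A,B)=\tau(A^\alpha B^\alpha)$ and $\mathcal D_\alpha=\{A\succeq0:|A^\alpha|\le1\}$. After rescaling the input, this is $\langle A^\alpha,B^\alpha\rangle$ on $\{\|A^\alpha\|\le1\}$. For $\alpha=1/2$ it is Eq. (1) on matrices of trace at most one. The kernel takes values in $[0,1]$, so the constant feature $1/\sqrt2$ has bias $1/2$.

**Theorem 1** *Fix $\alpha\in(0,1)$, $\delta\in(0,1/2]$ and $r\ge1$. There is $c>0$ such that, for all large $d$, every $(r,k)$-map that $(1/2-\delta)$-approximates $\kappa_\alpha$ on $\mathcal D_\alpha$ has $k\ge cd^2$.*

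**Remark 1** *The theorem also covers guarantees in probability, with no variance assumption. Suppose that each pair has error at most $\varepsilon\le1$ with probability $1-p$. Replacing outputs with $\|\Phi\|^2>1+\varepsilon$ by zero gives a bounded map with bias at most $\varepsilon+9p$.*

### The Hard Distribution

We hide a signal under $m=2r$ layers of noise. Each layer is negligible after normalization but large before it. For $0\le j\le m$, let $Z_j$ be a $d\times s_j$ matrix of $N(0,1/d)$ entries, where $s_j=\lceil\eta_jd\rceil$. All these entries and $G$ are independent. Define

$$S=\lambda_0Z_0Z_0^\top,\qquad R_j=\lambda_jZ_jZ_j^\top,\qquad A=S+\sum_{j=1}^mR_j+\sigma(3I+G). \tag{2}$$

The first constants are given by

$$\gamma=\frac\delta{40},\qquad \eta_0=\gamma^2,\qquad \gamma\lambda_0^\alpha=1-7\gamma,\qquad(6\sigma)^\alpha=\gamma,\qquad\beta^2=\frac{\delta}{100\lambda_0^2}.$$

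For $j=1,\dots,m$ in turn, choose $\eta_j\in(0,1)$ and $\lambda_j$ with

$$10\sqrt{\eta_j}\,\lambda_j^\alpha=\frac\gamma m,\qquad \eta_j\lambda_j^2\ge\frac{m^2}{\beta^2}\prod_{1\le i<j}\frac2{\eta_i}. \tag{3}$$

Under the first condition, $\eta_j\lambda_j^2$ is proportional to $\eta_j^{1-1/\alpha}$. Since $\alpha<1$, the second condition holds when $\eta_j$ is small enough.

Put $P_j=(d/s_j)Z_jZ_j^\top$ and $Q_j=I-P_j$. Gaussian fourth moments give, for fixed $H\succeq0$ and $M\in\mathbb R^{d\times d}$,

$$\mathbb E\,Q_jHQ_j=\frac{(\operatorname{tr}H)I+H}{s_j}\preceq\frac{2\operatorname{tr}H}{s_j}I,\qquad \mathbb E\langle M,Q_j\rangle^2\le\frac{2\|M\|^2}{s_j}. \tag{4}$$

For a unit direction $\Delta\in\mathbb S$, define

$$Y_0=\Delta,\qquad Y_j=Q_jY_{j-1}\ \ (j\text{ odd}),\qquad Y_j=Y_{j-1}Q_j\ \ (j\text{ even}).$$

We will split a change of the signal as $\Delta=\sum_j(Y_{j-1}-Y_j)+Y_m$. The $j$-th difference is masked by the fluctuations of $R_j$. The remainder is almost orthogonal to everything that is measured, as we now show.

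### The Remainder Is Not Measured

**Lemma 1** *Fix the seed, $S$ and $\Delta$, and run an $(r,k)$-map on the matrix in Eq. (2). Then*

$$\mathbb E\|\Pi_VY_m\|^2\le C\sqrt k/d+o(1).$$

*The constant and the error term are uniform in the map, the seed, $S$ and $\Delta$.*

*Proof.* **Step 1: reveal more.** Write $G=m^{-1/2}\sum_jG_j$, where the $G_j$ are independent copies of $G$. In round $t$, reveal $\Pi_t(R_j+\sigma G_j/\sqrt m)$ separately for each $j$. Let $\mathcal F_t$ be this enlarged history after $t$ rounds. It determines the true answers, so $V_t$ is determined by $\mathcal F_{t-1}$.

Let $\xi_j$ consist of $Z_j$, $G_j$ and an independent uniform variable. Given $\mathcal F_{t-1}$, round $t$ reveals a separate function of each $\xi_j$. By induction, the $\xi_j$ are independent given $\mathcal F_t$. Moreover, the conditional law of $\xi_j$ depends only on $\mathcal F_{t-1}$ and on its own answer in round $t$.

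**Step 2: bound the information.** The history consists of $\nu=mrk$ numbers. Each is $\langle M,R_j\rangle$ plus fresh Gaussian noise of variance $v=2\sigma^2/(md)$. By Bessel's inequality, the expected sum of their squares is at most $\sum_j\mathbb E\|R_j\|^2+\nu v\le Cd+\nu v$. The Gaussian law maximizes entropy for a given second moment, and $\log(1+x)\le\sqrt x$. Hence the mutual information satisfies

$$I(Z_1,\dots,Z_m;\mathcal F_r)\le\frac\nu2\log\Big(1+\frac{Cd}{\nu v}\Big)\le Cd\sqrt k. \tag{5}$$

**Step 3: replace the factors.** Let $\mu$ be a Gaussian law with covariance $I/d$. Talagrand's (1996) inequality states that any law $\mu'$ can be coupled to $\mu$ with mean squared distance at most $(2/d)\,\mathrm{KL}(\mu'\|\mu)$.

For $j\in\{2t-1,2t\}$, apply it to the law of $Z_j$ given $\mathcal F_{t-1}$. Choose the couplings measurably (Villani 2009, Corollary 5.22), and realize them with the uniform variable in $\xi_j$. We obtain $Z_j'$ with three properties:

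- Given $\mathcal F_{t-1}$, it has the original Gaussian law of $Z_j$.
- By Eq. (5), $\mathbb E\|Z_j-Z_j'\|^2\le C\sqrt k$.
- For $t=1$ it equals $Z_j$. For $t\ge2$ it is a function of $\mathcal F_{t-2}$ and $\xi_j$, by Step 1.

Let $\tilde Q_j=Q_j\mathbf 1\{\|Z_j\|_{\rm op}\le3\}$, and let $Q_j'$ be the same function of $Z_j'$. Both have operator norm at most $C$. Define $\tilde Y_j$ and $Y_j'$ from these factors in the same way as $Y_j$. The tail bounds give $\mathbb E\|Y_m-\tilde Y_m\|^2=o(1)$. Since $Z\mapsto ZZ^\top$ is Lipschitz on $\{\|Z\|_{\rm op}\le3\}$, the difference $E_j=\tilde Q_j-Q_j'$ satisfies $\mathbb E\|E_j\|^2\le C\sqrt k+o(1)$.

Given $\mathcal F_{t-1}$, the three factors of $Y'_{2t}=Q'_{2t-1}Y'_{2t-2}Q'_{2t}$ are independent, and the outer two have their unconditional laws. Also $\|Y'_{2t-2}\|\le C$. Truncation preserves the upper bounds in Eq. (4), so

$$\mathbb E[Y'_{2t}Y_{2t}'^\top\mid\mathcal F_{t-1}]\preceq\frac CdI,\qquad \mathbb E[Y_{2t}'^\top Y'_{2t}\mid\mathcal F_{t-1}]\preceq\frac CdI. \tag{6}$$

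Applying the second bound of Eq. (4) to the left factor and the first bound to the right factor gives

$$\mathbb E[\langle M,Y'_{2t}\rangle^2\mid\mathcal F_{t-1}]\le C\|M\|^2/d^2. \tag{7}$$

**Step 4: sum the errors.** We have $\tilde Y_2=Y_2'$. For $t\ge2$,

$$\tilde Y_{2t}-Y'_{2t}=\tilde Q_{2t-1}(\tilde Y_{2t-2}-Y'_{2t-2})\tilde Q_{2t}+E_{2t-1}Y'_{2t-2}\tilde Q_{2t}+Q'_{2t-1}Y'_{2t-2}E_{2t}.$$

Given $\mathcal F_{t-2}$, the matrix $Y'_{2t-2}$ is a function of $\xi_1,\dots,\xi_{2t-2}$, while $E_{2t-1}$ and $E_{2t}$ are functions of $\xi_{2t-1}$ and $\xi_{2t}$. They are therefore conditionally independent. By Eq. (6) at $t-1$, each of the last two terms has mean squared norm at most $C\sqrt k/d+o(1)$. Induction gives a bound of the same form for $\tilde Y_m-Y_m'$.

Finally, $V$ is determined by $\mathcal F_{r-1}$. Summing Eq. (7), with $t=r$, over an orthonormal basis of $V$ gives $\mathbb E\|\Pi_VY_m'\|^2\le Crk/d^2$. Since $k/d^2\le\sqrt k/d$, the lemma follows. ∎

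### The Answers Barely Depend on the Signal

**Lemma 2** *There is $c>0$ with the following property for all large $d$ and $k\le cd^2$. For every fixed seed and every bounded real function $F$ of the answers,*

$$\operatorname{Var}\big(\mathbb E[F\mid S]\big)\le16\lambda_0^2\beta^2\,\mathbb E\big[\|Z_0\|_{\rm op}^2F^2\big].$$

*Proof.* By Lemma 1, choose $c$ so that $\mathbb E\|\Pi_VY_m\|^2\le\beta^2\sigma^2$ for large $d$. Regard $F$ as a function of the input, and set

$$g(B)=\mathbb E_G\,F(B+\sigma G),\qquad h(S)=\mathbb E\,g\Big(S+\sum_jR_j+3\sigma I\Big).$$

Both functions are smooth with bounded gradient, and $h(S)=\mathbb E[F\mid S]$. Fix $S$ and a unit $\Delta\in\mathbb S$. All expectations are conditional on $S$ until the last paragraph. Put $\phi=(\mathbb EF^2)^{1/2}$. Then

$$\langle\nabla h,\Delta\rangle=\sum_{j=1}^m\mathbb E\langle\nabla g,Y_{j-1}-Y_j\rangle+\mathbb E\langle\nabla g,Y_m\rangle. \tag{8}$$

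Let $T=Y_{j-1}^\top$ for odd $j$, and $T=Y_{j-1}$ for even $j$. This matrix is independent of $Z_j$, and the symmetric part of $Y_{j-1}-Y_j$ is $(TP_j+P_jT^\top)/2$. The latter equals $d/(2s_j\lambda_j)$ times the derivative of $R_j$ when $Z_j$ moves in the direction $TZ_j$. Gaussian integration by parts in $Z_j$ gives

$$\mathbb E\langle\nabla g,Y_{j-1}-Y_j\rangle=\frac{d}{2s_j\lambda_j}\,\mathbb E\Big[g\cdot\big(d\langle Z_j,TZ_j\rangle-s_j\operatorname{tr}T\big)\Big].$$

The factor in parentheses has second moment at most $2s_j\mathbb E\|T\|^2$. By Eq. (4), $\mathbb E\|T\|^2\le\prod_{1\le i<j}(2/\eta_i)$. By Cauchy–Schwarz and Eq. (3), the term is at most $\beta\sqrt d\,\phi/m$ in absolute value.

For the last term of Eq. (8), condition on all the $Z_j$ and differentiate the Gaussian density. Freshness then removes the unmeasured part of $\Gamma$:

$$\langle\nabla g,Y_m\rangle=\frac{\sqrt{d/2}}\sigma\,\mathbb E_G\big[F\langle\Gamma,Y_m\rangle\big]=\frac{\sqrt{d/2}}\sigma\,\mathbb E_G\Big[F\sum_t\langle\Pi_t\Gamma,Y_m\rangle\Big].$$

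The summands are martingale differences, so their sum has second moment $\mathbb E_G\|\Pi_VY_m\|^2$. The last term of Eq. (8) is therefore at most $\beta\sqrt d\,\phi$ in absolute value.

Since $\Delta$ was arbitrary, $\|\nabla h(S)\|^2\le4\beta^2d\,\mathbb E[F^2\mid S]$. The Gaussian Poincaré inequality in $Z_0$ gives $\operatorname{Var}h(S)\le d^{-1}\mathbb E\|2\lambda_0\nabla h(S)Z_0\|^2$, which proves the lemma. ∎

*Proof of Theorem 1.* Suppose that $k\le cd^2$, with $c$ from Lemma 2. Draw $A$ from Eq. (2). Let $A'$ have the same signal and independent noise, and let $A''$ be an independent copy of $A$, with signal $S''$.

We use the inequality $\|(B+E)^\alpha-B^\alpha\|\le\|E^\alpha\|$ for $B,E\succeq0$ (Ando 1988). With probability $1-e^{-\Omega(d)}$, we have $|R_j^\alpha|\le\gamma/m$ for $j\ge1$, we have $0\preceq\sigma(3I+G)\preceq6\sigma I$, and the singular values of $Z_0$ lie in $1\pm2\gamma$. Adding the noise terms one at a time, we get

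$$|A^\alpha-S^\alpha|\le2\gamma,\qquad1-11\gamma\le|S^\alpha|\le1-3\gamma .$$

When these events hold for all three matrices, the matrices lie in $\mathcal D_\alpha$, and

$$\kappa_\alpha(A,A')\ge1-26\gamma,\qquad\kappa_\alpha(A,A'')\le\tau(S^\alpha S''^\alpha)+4\gamma.$$

By rotation invariance and the rank of $S$,

$$\mathbb E\tau(S^\alpha S''^\alpha)=(\mathbb E\tau(S^\alpha))^2\le(s_0/d)\,\mathbb E|S^\alpha|^2\le\gamma^2+o(1).$$

The bias assumption now yields

$$\mathbb E\langle\Phi(A),\Phi(A')\rangle-\mathbb E\langle\Phi(A),\Phi(A'')\rangle\ge2\delta-31\gamma-o(1)>\delta.$$

The left side is the sum of $\operatorname{Var}(\mathbb E[F\mid S])$ over the coordinates $F$ of $\Phi$, averaged over the seed. On the good event, $\|Z_0\|_{\rm op}\le2$ and the mean of $\|\Phi(A)\|^2$ over the seed is at most $3/2$. Lemma 2 therefore bounds the left side by $96\lambda_0^2\beta^2+o(1)=0.96\,\delta+o(1)$, a contradiction. ∎

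## From Powers to General Normalizations

Theorem 1 uses eigenvalues of very different sizes. At small bias, the obstruction persists for well-conditioned matrices, and we can identify exactly which normalizations avoid it. Fix $0\le a<b$ and a continuous $f:[a,b]\to\mathbb R$. Let $k_r(f,\varepsilon)$ be the least $k$ for which some $(r,k)$-map $\varepsilon$-approximates

$$\kappa_f(A,B)=\tau\big(f(A)f(B)\big)\quad\text{on}\quad\{aI\preceq A\preceq bI\}.$$

**Theorem 2** *For every $f$ and $r$ there is $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$ and large $d$:*

1. *$k_r(f,\varepsilon)\le1$ if $f$ is affine;*
2. *$k_r(f,\varepsilon)=\Theta(d)$ if $f$ is a polynomial of degree between $2$ and $2r$;*
3. *$k_r(f,\varepsilon)=\Theta(d^2)$ otherwise.*

**Theorem 3** *Suppose that $f$ is not a polynomial of degree at most two. There is $C$ such that, for every sufficiently small $\varepsilon>0$ and all $d\ge d_0(f,\varepsilon)$,*

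$$k_1(f,\varepsilon)\ge\big(1-C\varepsilon\log^3(1/\varepsilon)\big)\,\bar d.$$

**Remark 2** *For polynomial $f$, Theorem 3 is tight up to the logarithmic factor. Replacing $\theta d$ rows and columns of $A$ by those of $aI$ changes $f(A)$ by a bounded matrix of rank $O(\theta d)$. This saves a fraction $\Omega(\theta)$ of the measurements at bias $O(\theta)$.*

### A Statistic Determined by the Kernel

Define the Hermite tensors by $\exp(\langle M,\Gamma\rangle-\|M\|^2/2)=\sum_n\langle M^{\otimes n},H_n(\Gamma)\rangle/n!$. For a Hilbert-valued $F\in L^2(\Gamma)$, let $F_n=\mathbb E[F\otimes H_n(\Gamma)]/\sqrt{n!}$. For every contraction $L$ on $\mathbb S$, there is a jointly Gaussian pair of standard vectors $\Gamma,\Gamma'$ with cross-covariance $L$. It satisfies (Janson 1997)

$$\mathbb E\langle F(\Gamma),F(\Gamma')\rangle=\sum_n\langle F_n,L^{\otimes n}F_n\rangle. \tag{9}$$

Let $W_\Delta$ be the $n$-linear form $\operatorname{tr}(\Delta M_1\cdots M_n)$. Define the *path weight*

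$$p_n(F)=d^{1-n}\sum_\Delta\|\langle W_\Delta,F_n\rangle\|^2,$$

where $\Delta$ runs over an orthonormal basis of the traceless matrices in $\mathbb S$. It is additive over the coordinates of $F$. For scalar $F$, the sum equals the maximum of $\langle W_\Delta,F_n\rangle^2$ over unit traceless $\Delta$.

We take $A=xI+\zeta G$, where $\zeta>0$ and $[x-3\zeta,x+3\zeta]\subset[a,b]$, and extend $f$ to a bounded continuous function on $\mathbb R$. We regard $\Phi(A)$ as a function of $\Gamma$ with values in $L^2(\text{seed};\ell_2)$. Let $U_n$ be the monic Chebyshev polynomials that are orthonormal for the semicircle law $\mu_{\rm sc}$ on $[-2,2]$, and put

$$c_n=\int f(x+\zeta s)U_n(s)\,d\mu_{\rm sc}(s).$$

If $f$ is not a polynomial of degree less than $n$, then $c_n\ne0$ for some admissible $x,\zeta$. Otherwise the same integrals would vanish for every mollification $\tilde f$, on a slightly smaller interval. By Taylor's formula they equal $\zeta^n\tilde f^{(n)}(x)/n!+O(\zeta^{n+1})$. So every $\tilde f$, and hence $f$, would be a polynomial of degree less than $n$.

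**Lemma 3** *Let $n\ge2$ and $0<\varepsilon\le2^{-n}$. If $\Phi$ $\varepsilon$-approximates $\kappa_f$ and $d$ is large, then*

$$\big|\|\Phi_n\|^2-c_n^2\big|+\Big|p_n(\Phi)-\frac{2c_n^2}{2^nn!}\Big|\le C\varepsilon\log^n(1/\varepsilon),$$

*where $C$ depends only on $f$ and $n$.*

*Proof.* We first compare $\Phi$ with the exact feature $\Psi=f(A)/\sqrt d$. For a contraction $L$, put

$$a_j=\langle\Phi_j,L^{\otimes j}\Phi_j\rangle-\langle\Psi_j,L^{\otimes j}\Psi_j\rangle.$$

Then $\sum_j|a_j|\le C$. Applying Eq. (9) to $\rho L$ gives $|\sum_ja_j\rho^j|\le2\varepsilon$ for $|\rho|\le1$. The truncation of this series at degree $J=\lceil\log_2(1/\varepsilon)\rceil$ is thus bounded by $C\varepsilon$ on $[-1/2,1/2]$.

By V. Markov's inequality, a polynomial of degree $J$ bounded by one on $[-1,1]$ has $n$-th coefficient at most $J^n/n!$ in absolute value (Rivlin 1990). Hence $|a_n|\le C\varepsilon\log^n(1/\varepsilon)$. The tensors are symmetric, so polarization gives the same bound for $L_1\otimes\dots\otimes L_n$, for any contractions $L_i$. Taking every $L_i=I$ compares the norms.

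To compare the path weights, let $L_iM$ be the symmetric part of $O_{i-1}MO_i^\top$, where $O_1,\dots,O_{n-1}$ are independent Haar orthogonal matrices. Let $\pi(M_1\otimes\dots\otimes M_n)=M_1\cdots M_n$. Since $\mathbb E\,O_{ij}O_{i'j'}=\delta_{ii'}\delta_{jj'}/d$, every $T\in\mathbb S^{\otimes n}$ satisfies

$$\mathbb E\langle T,(L_1\otimes\dots\otimes L_n)T\rangle=\begin{cases}d^{1-n}\|\pi T\|^2,&O_0=O_n=I,\\ d^{-n}(\operatorname{tr}\pi T)^2,&O_0=O_n\text{ a further independent Haar matrix}.\end{cases}$$

For a symmetric tensor $T$, the matrix $\pi T$ is symmetric, and the difference of these two values is its path weight. Thus $|p_n(\Phi)-p_n(\Psi)|\le C\varepsilon\log^n(1/\varepsilon)$.

It remains to evaluate both quantities for $\Psi$. We use the familiar relation between Wick powers and Chebyshev polynomials, and include the short argument. Let $G^{[n]}=(2/d)^{n/2}\pi H_n(\Gamma)$. This is the projection of $G^n$, and hence of $U_n(G)$, onto Hermite degree $n$.

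Wick's formula writes $\mathbb E|G^{[n]}|^2$ as a sum over the pairings that match the first $n$ factors with the last $n$. As in the moment proof of Wigner's theorem, a pairing contributes $1+o(1)$ if it is noncrossing and $o(1)$ otherwise. Exactly one of them is noncrossing, so $\mathbb E|G^{[n]}|^2\to1$. Wigner's theorem gives $\mathbb E|U_n(G)|^2\to1$, and so $\mathbb E|U_n(G)-G^{[n]}|^2\to0$.

This holds in every degree. Expanding $f(x+\zeta s)$ in the $U_j$, we see that the degree-$n$ part of $f(A)$ is $c_nG^{[n]}+o(1)$ in the norm $(\mathbb E|\cdot|^2)^{1/2}$. Hence $\|\Psi_n\|^2\to c_n^2$.

The map $\Delta\mapsto\mathbb E[f(A)\langle\Delta,G^{[n]}\rangle]$ commutes with orthogonal conjugation, so it acts on traceless symmetric matrices as a scalar $\chi$. Taking its trace there, and using $\tau(G^{[n]})\to0$ in $L^2$, gives $\chi(\bar d-1)=d(c_n+o(1))$. Therefore

$$p_n(\Psi)=\frac{\chi^2(\bar d-1)}{2^nn!}\longrightarrow\frac{2c_n^2}{2^nn!}.\qquad∎$$

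### Long Paths Need Many Rounds

**Lemma 4** *Every $(r,k)$-map with bounded output satisfies*

$$p_2(\Phi)\le r^4\,\frac kd\,\mathbb E\|\Phi\|^2,\qquad p_n(\Phi)\le r^{2n}\,\frac k{d^2}\,\mathbb E\|\Phi\|^2\quad\text{for }n=2r+1.$$

*Proof.* Let $\theta=k/d$ for $n=2$, and $\theta=k/d^2$ for $n=2r+1$. Fix the seed and a unit $\Delta$. By Cauchy–Schwarz for each output coordinate, it suffices to show that

$$\mathbb E\big(\mathbb E[\langle W_\Delta,H_n(\Gamma)\rangle\mid\text{answers}]\big)^2\le r^{2n}\,n!\,\theta\,d^{n-1}. \tag{10}$$

By freshness, the conditional expectation of $\exp(\langle M,\Gamma\rangle-\|M\|^2/2)$ is

$$\prod_t\exp\big(\langle M,\Pi_t\Gamma\rangle-\|\Pi_tM\|^2/2\big).$$

Comparing degrees writes the conditional expectation in Eq. (10) as a sum of $r^n$ terms, one for each labelling $(t_1,\dots,t_n)\in\{1,\dots,r\}^n$ of the slots of $W_\Delta$. In each term, the $n_t$ slots labelled $t$ are contracted with the order-$n_t$ Hermite tensor of $\Pi_t\Gamma$ in $V_t$.

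Fix a labelling and perform these contractions in the order $t=1,\dots,r$. View $T_0=W_\Delta$ as a form on all $d\times d$ matrices, so that $\|T_0\|^2=d^{n-1}$. Let $T_t$ be the tensor after round $t$. Freshness and the Hermite isometry give

$$\mathbb E\big[\|T_t\|^2\mid\text{earlier rounds}\big]\le n_t!\,\|\Pi_t^{\otimes n_t}T_{t-1}\|^2\le n_t!\,\|T_{t-1}\|^2,$$

where the projections act on the slots labelled $t$. We show that in one round they save a factor $\theta$.

For $n=2$, take a slot with the smaller label $t$. Nothing has been contracted before round $t$. Restricting this slot to $V_t$ leaves squared norm $\sum_M\|\Delta M\|^2\le k=\theta\|T_0\|^2$, where $M$ runs over an orthonormal basis of $V_t$.

For $n=2r+1$, there is an interior slot $i$ with $t_{i-1}\ge t_i\le t_{i+1}$. Otherwise the labels would form a strictly increasing run followed by a strictly decreasing run, and there would be at most $2r$ of them. Before round $t=t_i$, the slots $i-1,i,i+1$ are all uncontracted. So $T_{t-1}$ depends on these three arguments only through their product, and does so linearly. For any matrices $B$ and $M$,

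$$\sum_{E,E'}\langle B,EME'\rangle^2=\|B\|^2\|M\|^2,$$

where $E,E'$ run over the matrix units. Restricting slot $i$ to $V_t$ therefore multiplies the squared norm by exactly $k/d^2$.

Each of the $r^n$ terms thus has second moment at most $n!\,\theta d^{n-1}$. The triangle inequality in $L^2$ gives Eq. (10). ∎

*Proof of Theorem 2.* Take independent sign vectors $w_1,w_2$ and the RM feature $d^{-1/2}w_1^\top f(A)w_2$. It is unbiased for $\kappa_f$, and its fourth moment is at most $9\max f^4$. If $f$ is affine, it needs at most one measurement. If $f$ has degree at most $2r$, it is determined by the vectors $A^iw_1,A^iw_2$ for $i\le r$, which take $r$ rounds of $2d$ measurements. For every $f$, $\bar d$ measurements suffice.

For the lower bounds, take $n=2$ in case 2 and $n=2r+1$ in case 3. Choose $x,\zeta$ with $c_n\ne0$. For small $\varepsilon_0$, Lemma 3 bounds $p_n(\Phi)$ below by a positive constant. Since $\mathbb E\|\Phi\|^2=O(1)$, Lemma 4 gives $k=\Omega(d)$ and $k=\Omega(d^2)$, respectively. ∎

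### The Sharp Constant for One Round

**Lemma 5** *Every $(1,k)$-map with bounded output and $k\le\bar d$ satisfies*

$$p_3(\Phi)\le\Big(\frac1{24}-\frac{\bar d-k}{36d^2}+O(1/d)\Big)\|\Phi_3\|^2.$$

*Proof.* Fix the seed, an output coordinate $F$ and a unit traceless $\Delta$. Let $\bar W$ be the symmetrization of $W_\Delta$, restricted to $\mathbb S^{\otimes3}$. Since $F$ depends only on $\Pi_V\Gamma$, the symmetric tensor $F_3$ lies in $V^{\otimes3}$. Below, sums over a subspace mean sums over an orthonormal basis of it. Cauchy–Schwarz gives

$$\langle W_\Delta,F_3\rangle^2\le\|F_3\|^2\Big(\|\bar W\|^2-\sum_{M\in V^\perp}\|\bar W(M,\cdot,\cdot)\|^2\Big). \tag{11}$$

For a unit $M\in\mathbb S$, define bilinear forms on $\mathbb S$ by $u(Y,Z)=\operatorname{tr}(\Delta YMZ)$ and $v(Y,Z)=\operatorname{tr}(\Delta MYZ)$. Then $u$ is symmetric, and $3\bar W(M,\cdot,\cdot)=u+v+v^\top$. We use the identities

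$$\sum_{Y\in\mathbb S}YBY=\frac{(\operatorname{tr}B)I+B^\top}2,\qquad\sum_{Z\in\mathbb S}\operatorname{tr}(BZ)\operatorname{tr}(B'Z)=\frac{\operatorname{tr}(BB'^\top)+\operatorname{tr}(BB')}2.$$

Together with $\operatorname{tr}\Delta=0$, they give

$$4\|u\|^2=1+2\|\Delta M\|^2+\langle\Delta,M\rangle^2,$$

$$4\langle u,v\rangle=\langle I,M\rangle\langle\Delta^2,M\rangle+\|\Delta M\|^2+\operatorname{tr}\big((\Delta M)^2\big).$$

We have $\sum_{M\in\mathbb S}\|\Delta M\|^2=(d+1)/2$ and $|\operatorname{tr}((\Delta M)^2)|\le\|\Delta M\|^2$. With Bessel's inequality, this shows that all the terms except the constant $1$ sum to $O(d)$ over any orthonormal family. Since symmetrization is an orthogonal projection,

$$\|\bar W\|^2=\frac13\sum_{M\in\mathbb S}\big(\|u\|^2+2\langle u,v\rangle\big)=\frac{\bar d}{12}+O(d).$$

Dropping the nonnegative term $\|v+v^\top\|^2$, we also get

$$\sum_{M\in V^\perp}\|\bar W(M,\cdot,\cdot)\|^2\ge\frac19\sum_{M\in V^\perp}\big(\|u\|^2+4\langle u,v\rangle\big)\ge\frac{\bar d-k}{36}-O(d).$$

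Substitute both estimates in Eq. (11), maximize over $\Delta$ and divide by $d^2$. Then sum over the coordinates and average over the seed. ∎

*Proof of Theorem 3.* Choose $x,\zeta$ with $c_3\ne0$, and let $\varepsilon'=C\varepsilon\log^3(1/\varepsilon)$ be the error in Lemma 3. Lemmas 3 and 5 give

$$\frac{c_3^2}{24}-\varepsilon'\le\Big(\frac1{24}-\frac{\bar d-k}{36d^2}+O(1/d)\Big)(c_3^2+\varepsilon').$$

Hence $\bar d-k=O(\varepsilon'd^2/c_3^2)$ for large $d$. ∎

## Influence of the Number of Rounds

The constant in Theorem 1 must tend to zero as $r$ grows. We show this with a standard tool, Nyström preconditioning (Frangella, Tropp, and Udell 2023).

**Theorem 4** *Fix $\alpha,\varepsilon,\theta\in(0,1)$. There is $r$ such that, for all large $d$, some $r$-round map with at most $\theta d^2$ measurements in total $\varepsilon$-approximates $\kappa_\alpha$ on $\mathcal D_\alpha$.*

*Proof.* Let $\ell=\lfloor\theta d/4\rfloor$. Measure $AW$ for a standard Gaussian $W\in\mathbb R^{d\times2\ell}$, and set $\hat A=AW(W^\top AW)^+W^\top A$. Then $\hat A\succeq0$, and

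$$z^\top(A-\hat A)z=\min_y\,(z-Wy)^\top A(z-Wy).$$

Let $U$ contain the top $\ell$ eigenvectors of $A$. The other eigenvalues are at most $(d/\ell)^{1/(2\alpha)}$. Taking $y=(U^\top W)^+U^\top z$ makes $z-Wy$ orthogonal to $U$. By the tail bounds, with probability $1-e^{-\Omega(d)}$ its norm is $O(\|z\|)$ for all $z$. On this event, $0\preceq A-\hat A\preceq\Lambda I$ for a constant $\Lambda$.

Fix a small $\mu>0$. Put $B=\hat A+(\mu+\Lambda)I$ and $H=B-A-\mu I$, so that $0\preceq H\preceq\Lambda I$. The resolvent formula for powers gives

$$(A+\mu I)^\alpha=B^\alpha-\frac{\sin\pi\alpha}\pi\int_0^\infty s^\alpha\sum_{j\ge1}(B+sI)^{-1}\big(H(B+sI)^{-1}\big)^j\,ds.$$

The $j$-th summand has operator norm at most $\Lambda^j/(\mu+\Lambda+s)^{j+1}$. The sum of these bounds is integrable against $s^\alpha$, and each summand is Lipschitz in $s$ with a constant independent of $d$. We can therefore truncate at a constant $j\le J$ and replace the integral by a Riemann sum with a constant number of nodes. This gives a matrix $T$ with $\|T-A^\alpha\|_{\rm op}\le2\mu^\alpha$.

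Since $B$ is known, computing $Tw_2$ takes $J$ further rounds of $O(d)$ measurements. Output $d^{-1/2}w_1^\top Tw_2$, for independent sign vectors $w_1,w_2$. Outside the good event we still have $\|T\|_{\rm op}\le d^{O(1)}$. The bias is thus $O(\mu^\alpha)+o(1)$, and the variance is bounded. Taking $\mu$ small completes the proof. ∎

## Conclusion

With a fixed number of rounds of linear measurements, power normalization needs a constant fraction of the bilinear matrix for any worst-case bias that is a constant below the trivial one. With one round and vanishing bias, it needs almost the whole matrix. This justifies the order of operations in SRM+, and it shows that no choice of shifts, projections or decoder lets a subquadratic SRM sketch replace it.

The results count measurements and do not bound running time. They do not cover methods that use the local features other than through $XX^\top$, and our hard inputs are not restricted to nonnegative local features. The constants are not optimized, so we draw no numerical conclusion at $d=512$. Two questions remain: the best dependence on $r$ in Theorem 1, and whether the sharp constant of Theorem 3 holds for every fixed $r$ when $f$ is not a polynomial of degree at most $2r$.
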